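\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bH}{\mathbb H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{Optimal calibration of an unknown operator with blockwise SVD: minimax rates and the Green function of the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear inverse problem in Gaussian white noise whose operator is unknown but can be calibrated. One may send $m$ trial functions through it, in $r$ successive rounds, and observe their images in noise. The operator has degree of ill-posedness $\nu$ and is block diagonal, with blocks of size about $\ell^{d-1}$, $d>1$. The rescaled blocks range over a class of well-conditioned matrices with spectral set $S\subset\C\setminus\{0\}$. For $S$ of positive capacity, and under a mild thickness condition when $S$ encloses the origin, we find the minimax risk over all designs and estimators, up to factors $m^{o(1)}$. On Sobolev balls of smoothness $s$, calibration contributes
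$$m^{-1}\ \vee\ m^{-2s/(2\nu+d)}\ \vee\ e^{-2r\gamma}\,m^{-2s/(2\nu+2d-1)},$$
where $\gamma$ is the Green function of $S$ at the origin. If $S$ does not enclose the origin, of order $\log m$ rounds remove the cost of not knowing the eigenfunctions. If it does, no sequential design beats the best fixed design by more than logarithmic factors. One procedure, which knows neither $s$ nor $S$, attains these rates. We apply the results to blind deconvolution on the sphere.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
We wish to recover an element $f$ of a real Hilbert space $\bH$ from
\begin{equation}\label{signal}
y=Kf+n^{-1/2}\dot W,
\end{equation}
where $\dot W$ is a Gaussian white noise and the linear operator $K$ is unknown. Information on $K$ comes from calibration: we choose trial functions $u_t$ and record
\begin{equation}\label{trial}
Ku_t+\dot W_t,\qquad \|u_t\|\le 1,\quad t=1,\dots,m,
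\end{equation}
with independent white noises $\dot W_t$.

Since Efromovich and Koltchinskii \cite{EK}, the theory has summarised \eqref{trial} by a noisy copy $K+\delta\dot B$ of the whole operator. This amounts to sending every element of a basis $\delta^{-2}$ times. Rates in that model are known for general operators \cite{EK,HR,Sp} and for diagonal ones \cite{CH,JS}. Delattre, Hoffmann, Picard and Vareschi \cite{DHPV} treat the intermediate case of a \emph{blockwise SVD}: $K$ preserves known spaces $H_\ell$ of dimension about $\ell^{d-1}$, and acts on each as an unknown matrix with singular values of order $\ell^{-\nu}$. Convolution on the sphere is the main example.

For signals of smoothness $s$, they show that the error in the operator costs $(\delta^2)^{1\wedge 2s/(2\nu+d-1)}$. The term $d-1$ is absent for diagonal operators, so it is the price of not knowing the eigenfunctions inside the blocks. They also suggest that intermediate prices $\alpha\in[0,d-1]$ should occur.

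All these results take the calibration experiment as given. An experimenter, however, has a finite budget and decides how to spend it. The aim is to solve one equation, which may require much less than learning $K$, and the trial functions can be chosen after looking at $y$ and at earlier responses. This raises three questions.
\begin{itemize}
\item[i)] What accuracy can be reached with $m$ trials, when both the design and the estimator are optimised?
\item[ii)] For which operators does a sequential design remove the price $d-1$?
\item[iii)] How many times must the experimenter return to the instrument?
\end{itemize}

\subsection{Main results and organisation of the paper}
We answer these questions for operators with a blockwise SVD. The answers are not determined by the singular values of $K$, in terms of which ill-posedness is usually measured. They depend on the region $S$ of the complex plane where the \emph{eigenvalues} of the rescaled blocks may lie.

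With one round, the calibration error is $m^{-2s/(2\nu+2d-1)}$, as long as this exceeds $m^{-1}$. Asymptotically, each further round multiplies it by $e^{-2\gamma}$, until it reaches the rate $m^{-1}\vee m^{-2s/(2\nu+d)}$ of a diagonal operator. Here $\gamma$ is the Green function of $S$ at the origin, which vanishes exactly when $S$ encloses the origin. Sequential calibration can therefore bring a polynomial gain for self-adjoint and for coercive operators. On the full class of \cite{DHPV} the gain is at most logarithmic.

Section \ref{sec:est} describes the classes of operators and a procedure in which each matrix-vector product of a Krylov method is replaced by an experiment. Section \ref{sec:main} states the upper and lower bounds and relates them to earlier work. Section \ref{sec:appl} treats spherical deconvolution, and Section \ref{sec:proofs} contains the proofs.

Most of the work is in the lower bound, which has to cover every adaptive way of spreading the budget. We reduce an arbitrary design to one faint observation of the whole matrix together with a few exact products. We then control their joint effect by integration by parts on the orthogonal group, where adaptivity appears as a triangular truncation and costs only a logarithm.

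\section{Estimation by sequential calibration}\label{sec:est}
\subsection{Operators and designs}
Let $\bH=\bigoplus_{\ell\ge1}H_\ell$ be a known orthogonal decomposition with
$$N_\ell=\dim H_\ell\asymp \ell^{d-1},\qquad d>1.$$
We write $f_\ell$ for the component of $f$ in $H_\ell\simeq\R^{N_\ell}$ and set
$$\mathcal W^s(M)=\Big\{f:\ \sum_{\ell\ge1}\ell^{2s}\|f_\ell\|^2\le M^2\Big\}.$$
For matrices, $\|\cdot\|$ is the operator norm. Given $\nu\ge0$ and a set $\mathcal C$ of real square matrices, let $\mathcal G^\nu(\mathcal C)$ be the set of operators
$$K=\bigoplus_{\ell\ge1}\ell^{-\nu}A_\ell,\qquad A_\ell:H_\ell\to H_\ell,\quad A_\ell\in\mathcal C.$$
(In \cite{DHPV} the domain and range carry two known bases with the same index set. We identify them.)

Let $S\subset\C\setminus\{0\}$ be a compact set, symmetric under conjugation, with at least two points, one of them real. Let $\mathcal N(S)$ be the set of real normal matrices, of any size, with spectrum in $S$.

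\begin{assumption}[Spectral set]\label{ass:spec}
We have $\mathcal N(S)\subset\mathcal C$. Moreover, there is $Q\ge1$ such that for all $A\in\mathcal C$ and all polynomials $p$,
$$\|A^{-1}\|\le Q,\qquad \|p(A)\|\le Q\max_{S}|p|.$$
\end{assumption}

The basic examples are as follows, with $Q_1Q_2>1$.
\begin{itemize}
\item[(a)] All matrices with $\|A^{-1}\|\le Q_1$ and $\|A\|\le Q_2$. This is the class of \cite{DHPV}. By von Neumann's inequality, the annulus $S=\{Q_1^{-1}\le|z|\le Q_2\}$ is suitable.
\item[(b)] The symmetric matrices in (a), with $S=[-Q_2,-Q_1^{-1}]\cup[Q_1^{-1},Q_2]$.
\item[(c)] The positive definite matrices in (b), with $S=[Q_1^{-1},Q_2]$.
\item[(d)] The coercive matrices, $\langle Ax,x\rangle\ge Q_1^{-1}\|x\|^2$ and $\|A\|\le Q_2$. Here $S=\{\operatorname{Re}z\ge Q_1^{-1},\,|z|\le Q_2\}$, because $\|p(A)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range \cite{CP}.
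\end{itemize}

The set $S$ enters the rates through
$$\mathsf E_j=\min\Big\{\max_S|p|:\ p\in\R[z],\ \deg p\le j,\ p(0)=1\Big\},\qquad \rho=\inf_{j\ge1}\mathsf E_j^{1/j}\in[0,1].$$
We say that $S$ \emph{encloses the origin} if $0$ lies in a bounded component of $\C\setminus S$. In that case $\rho=1$, by the maximum principle. Otherwise $\rho<1$, by Runge's theorem. It is classical that $\rho=e^{-\gamma}$, where $\gamma$ is the value at $0$ of the Green function of the unbounded component of $\C\setminus S$ with pole at infinity, extended by zero; see \cite{DTT}. In particular $\rho>0$ when $S$ has positive capacity.

One lower bound needs a mild regularity condition.

\begin{assumption}[Thickness]\label{ass:loop}
If $S$ encloses the origin, there is a real polynomial $\varphi$ with $\varphi(0)=0$ that maps the unit circle into $S$.
\end{assumption}

This holds if $S$ contains a circle centred at $0$, or if some compact subset of the interior of $S$ encloses the origin (Lemma \ref{lem:loop}). It holds in examples (a)--(d).

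An \emph{$(m,r)$-design} performs at most $m$ trials \eqref{trial} in $r$ rounds. The list of trial functions for a round is a measurable function of $y$, of the responses from earlier rounds and of an independent random seed. Fixed designs are included in the case $r=1$, and $r=m$ allows all sequential designs. We study
$$\mathcal R(n,m,r)=\inf_{(m,r)\text{-designs}}\ \inf_{\widehat f}\ \sup_{f\in\mathcal W^s(M),\,K\in\mathcal G^\nu(\mathcal C)}\E\|\widehat f-f\|^2.$$

\subsection{Reconstruction with noisy products}\label{sec:proc}
For large $m$, put
$$\bar r=r\wedge\lfloor(\log m)^2\rfloor,\qquad k=\lceil\log\log\log m\rceil,\qquad \epsilon=(\log m)^{-3},$$
$$m_\ell=\Big\lfloor\frac{m}{\ell(\log m)^4}\Big\rfloor,\qquad \sigma_\ell^2=\frac{N_\ell\,\ell^{2\nu}}{m_\ell}\in(0,\infty].$$
The blocks are treated in parallel during at most $\bar r$ rounds, and block $\ell$ receives at most $m_\ell$ trials per round. The budget is respected, since $\bar r\sum_\ell m_\ell\le m$.

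For $z\in H_\ell\setminus\{0\}$, send $z/\|z\|$ through the instrument $m_\ell$ times, average the $H_\ell$-components of the responses and multiply by $\ell^\nu\|z\|$. The result is the \emph{noisy product}
\begin{equation}\label{product}
A_\ell[z]=A_\ell z+\sigma_\ell\|z\|N_\ell^{-1/2}\xi,
\end{equation}
where $\xi$ is standard Gaussian and independent of the past. We set $A_\ell[0]=0$. On block $\ell$ the procedure has three steps.

\medskip\noindent\emph{Step 1 (thresholding).} Set $b_\ell=\ell^\nu y_\ell\,\mathbf 1\{\|y_\ell\|>4\sqrt{N_\ell/n}\}$.

\medskip\noindent\emph{Step 2 (first round).} If $\sigma_\ell\sqrt{N_\ell}>\epsilon$, set $x_0=0$. Otherwise send each basis vector of $H_\ell$ exactly $\lfloor m_\ell/N_\ell\rfloor$ times, and let $\widehat A_\ell$ be $\ell^\nu$ times the matrix of averaged responses. Let $x_0$ minimise $\|b_\ell-\widehat A_\ell x\|$ over $\|x\|\le k\|b_\ell\|$.

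\medskip\noindent\emph{Step 3 (later rounds).} If $\sigma_\ell>\epsilon$, set $\widehat f_\ell=0$. Otherwise run $I=\lfloor(\bar r-1)/(k+1)\rfloor$ cycles of $k+1$ rounds and set $\widehat f_\ell=x_I$. The cycle starting from $x_i$ measures
$$z_0=b_\ell-A_\ell[x_i],\qquad z_j=A_\ell[z_{j-1}],\quad 1\le j\le k.$$
It chooses $(\widehat p_1,\dots,\widehat p_k)\in[-k^k,k^k]^k$ to minimise $\|z_0+\sum_{j=1}^k\widehat p_jz_j\|$, and returns
$$x_{i+1}=x_i-\sum_{j=1}^k\widehat p_jz_{j-1}.$$

Both minimisations are convex, and we take the minimiser of least norm. Step 3 is the restarted GMRES method \cite{SS}, with a bound on the coefficients that limits the amplification of noise.

\section{Main results}\label{sec:main}
\subsection{Minimax rates of convergence}
Define a slow and a fast exponent by
$$\beta_0=1\wedge\frac{2s}{2\nu+2d-1},\qquad \beta_1=1\wedge\frac{2s}{2\nu+d}.$$
They differ if and only if $2s<2\nu+2d-1$. Below, implicit constants and the meaning of ``large $m$'' never depend on $n$, $m$ or $r$.

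\begin{theorem}[Upper bounds]\label{th:upper}
Grant Assumption \ref{ass:spec}. Fix any $\bar\rho\in(\rho,1)$ if $\rho<1$, and put $\bar\rho=1$ if $\rho=1$. For all $s,M>0$, $n\ge1$, large $m$ and $1\le r\le m$, the procedure of Section \ref{sec:proc} satisfies
$$\sup_{f\in\mathcal W^s(M),\,K\in\mathcal G^\nu(\mathcal C)}\E\|\widehat f-f\|^2\lesssim n^{-\frac{2s}{2s+2\nu+d}}+(\log m)^{12}\big(m^{-\beta_1}+\bar\rho^{\,2r}m^{-\beta_0}\big).$$
\end{theorem}

\begin{theorem}[Lower bounds]\label{th:lower}
Grant Assumptions \ref{ass:spec} and \ref{ass:loop}. For all $s,M>0$, $n\ge1$, large $m$ and $1\le r\le m$,
$$\mathcal R(n,m,r)\gtrsim n^{-\frac{2s}{2s+2\nu+d}}+m^{-\beta_1}+(\log m)^{-14}\rho^{2r}m^{-\beta_0}.$$
Assumption \ref{ass:loop} is not needed when $r\le(\log m)^2$.
\end{theorem}

Letting $\bar\rho$ decrease to $\rho$ gives the exact exponent.

\begin{corollary}\label{cor}
Grant both assumptions and let $\rho=e^{-\gamma}>0$. If $m\to\infty$ and $r/\log m\to\tau\in[0,\infty]$, then $\mathcal R(n,m,r)$ is bounded above and below by constant multiples of
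$$n^{-\frac{2s}{2s+2\nu+d}}+m^{-\beta+o(1)},\qquad \beta=\beta_1\wedge(\beta_0+2\tau\gamma),$$
where $\tau\gamma=0$ if $\gamma=0$.
\end{corollary}

Suppose that $\beta_0<\beta_1$. Under the assumptions of the corollary, the fast exponent is then attainable if and only if $S$ does not enclose the origin. In that case, the number of rounds that is necessary and sufficient is
\begin{equation}\label{rounds}
r=\big(1+o(1)\big)\,\frac{\beta_1-\beta_0}{2\gamma}\,\log m.
\end{equation}

Theorem \ref{th:lower} rests on a result about a single linear system. In the \emph{one-block problem}, a pair $(A,x)$ with $A$ of size $N\times N$ is drawn from a prior. The statistician sees $Ax$ exactly, and then observes $Au_t+\xi_t$ for finitely many adaptively chosen $u_t\in\R^N$, with independent standard Gaussian $\xi_t$. Randomisation is allowed. The \emph{energy} spent is $\cE=\sum_t\|u_t\|^2$.

\begin{theorem}[Linear systems with noisy products]\label{th:block}
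There are $c,C>0$, depending only on $S$, with the following properties.
\begin{itemize}
\item[(i)] For $r\ge1$ and $N\ge Cr$, there is a prior with $A\in\mathcal N(S)$ and $\|x\|\le C$ under which every $r$-round procedure with $\E\cE\le cN^2/(r^6\log^2N)$ has $\E\|\widehat x-x\|^2\ge c\,\mathsf E_{r+1}^2$.
\item[(ii)] Suppose that $S$ encloses the origin and satisfies Assumption \ref{ass:loop}. For $N\ge C$, there is a prior with $A\in\mathcal N(S)$ and $\|x\|=1$ under which every procedure with $\E\cE\le cN^2/\log^2N$, in any number of rounds, has $\E\|\widehat x-x\|^2\ge1/2$.
\end{itemize}
\end{theorem}

An energy of order $N$ measures one product $Au$ to constant relative accuracy, and an energy of order $N^2$ measures all of $A$ in operator norm. Part (ii) therefore says that solving one system is almost as expensive as learning the whole matrix. This is so even for orthogonal matrices.

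\subsection{Discussion}
\subsubsection*{The role of the blocks}
If $S$ contains a real interval, our proof of the lower bound $m^{-\beta_1}$ applies to diagonal operators. When moreover $\gamma>0$, knowing the eigenfunctions thus gains at most logarithmic factors over sequential calibration.

For $2s\le2\nu+d$ and $\gamma>0$, the exponent in Corollary \ref{cor} can be written $2s/(2\nu+d+\alpha)$, and $\alpha$ decreases continuously from $d-1$ to $0$ as $\tau$ grows. This is a counterpart, in the model \eqref{trial}, of the scale of rates suggested in \cite[Section 3.2]{DHPV}.

\subsubsection*{Relation to other works}
For $2s\le2\nu+d-1$, the estimator of \cite{DHPV} uses the blocks up to $L\asymp\delta^{-2/(2\nu+d-1)}$. It consumes $m\asymp L^d\delta^{-2}$ trials, and its calibration error is $m^{-\beta_0}$ up to logarithms. Theorem \ref{th:lower} shows that no experiment improves this exponent on class (a). Theorem \ref{th:upper} improves it on classes (b)--(d). Work on operator learning such as \cite{CS} has a different aim, namely to estimate the whole operator from given inputs.

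With exact products, the optimality of Krylov methods is a classical theme \cite{Nem}, and randomised algorithms are covered in \cite{BHSW,DEM}. The closest result to Theorem \ref{th:block}(ii) is that of \cite{DEM}: without the transpose, a perfectly conditioned system can require of order $N$ exact products. Such bounds count products and cannot exceed $N$. They do not control a design that probes all directions at a low signal-to-noise ratio.

We borrow the use of potential theory from the analysis of matrix iterations \cite{DTT}, and the extremal normal matrices of Lemma \ref{lem:hess} from \cite{GG}. Hiding a chain behind random rotations is a standard way to bound the number of rounds in optimisation; see \cite{Nem2}.

\subsubsection*{Access to the adjoint}
Suppose that trial functions can also be sent through $K^*$. Steps 2 and 3 can then be applied to the symmetric matrix $\left(\begin{smallmatrix}0&A_\ell\\A_\ell^T&0\end{smallmatrix}\right)$ with right-hand side $(b_\ell,0)$, at twice the cost. This gives the exponent $\beta_1$ on the whole of class (a). When $\beta_0<\beta_1$, access to the adjoint is thus worth a power of $m$. See \cite{BHOT} for the corresponding question in operator learning.

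\subsubsection*{Adaptation and limitations}
The procedure uses $\nu$, but not $s$, $M$, $S$ or $Q$. Its tuning is asymptotic, and we have not optimised the logarithmic factors. For sets that enclose the origin but fail Assumption \ref{ass:loop}, the fully sequential rate is left open.

\section{Application to blind deconvolution}\label{sec:appl}
Let $\bH=L^2(\mathbb S^2)$ and
$$Kf(\omega)=\int_{SO(3)}g(R)f(R^{-1}\omega)\,dR,$$
with an unknown kernel $g$. Let $H_\ell$ be the space of real spherical harmonics of degree $\ell-1$, so that $N_\ell=2\ell-1$ and $d=2$. If $\pi_\ell$ denotes the action of $SO(3)$ on $H_\ell$, then $K$ is block diagonal and
\begin{equation}\label{fourier}
K_\ell=\int g(R)\pi_\ell(R)\,dR,\qquad g(R)=\sum_{\ell\ge1}N_\ell\operatorname{tr}\big(K_\ell\,\pi_\ell(R)^T\big).
\end{equation}
We first allow $g$ to be any real distribution on $SO(3)$ that is ordinary smooth, meaning that $\ell^\nu K_\ell$ lies in class (a). Put $\kappa=Q_1Q_2$. For $s\le\nu+1$, the calibration term of the minimax risk is as follows, up to logarithms.

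\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}\hline
Kernel & $\rho$ & One round & Sequential\\\hline
arbitrary & $1$ & $m^{-2s/(2\nu+3)}$ & $m^{-2s/(2\nu+3)}$\\\hline
$g(R)=g(R^{-1})$ & $\sqrt{\frac{\kappa-1}{\kappa+1}}$ & $m^{-2s/(2\nu+3)}$ & $m^{-2s/(2\nu+2)}$\\\hline
positive definite & $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ & $m^{-2s/(2\nu+3)}$ & $m^{-2s/(2\nu+2)}$\\\hline
\end{tabular}
\end{center}

The fast rate thus requires only that a rotation and its inverse carry the same weight. The blur may be anisotropic. By \eqref{rounds}, the number of rounds needed is asymptotically
$$\frac{s\log m}{(2\nu+2)(2\nu+3)\log(1/\rho)}.$$

The lower bounds persist for probability kernels when $\nu>3$, provided the class contains a probability density bounded away from zero. Indeed, the constructions of Section \ref{sec:prooflower} alter only the blocks $L<\ell\le2L$ of an arbitrary member of the class, with $L$ large. By \eqref{fourier}, this changes $g$ by $O(L^{3-\nu})$ in sup-norm and preserves its integral.

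\section{Proofs}\label{sec:proofs}
\subsection{Preliminary estimates}
Assumption \ref{ass:spec} with $p(z)=z$ shows that $\|A\|\lesssim1$ on $\mathcal C$. We also use the standard bounds $\E\|G\|\le2\sqrt N$ and $\E\|G\|^2\lesssim N$ for an $N\times N$ standard Gaussian matrix $G$.

\begin{lemma}\label{lem:thr}
Uniformly over $\mathcal W^s(M)\times\mathcal G^\nu(\mathcal C)$,
$$\sum_{\ell\ge1}\E\|b_\ell-A_\ell f_\ell\|^2\lesssim n^{-2s/(2s+2\nu+d)}.$$
\end{lemma}
\begin{proof}
Write $y_\ell=\theta+n^{-1/2}\xi$ with $\theta=\ell^{-\nu}A_\ell f_\ell$. If $\|\theta\|>2\sqrt{N_\ell/n}$, the thresholded vector is within $n^{-1/2}(4\sqrt{N_\ell}+\|\xi\|)$ of $\theta$. Otherwise it is within $\|\theta\|+n^{-1/2}\|\xi\|\mathbf 1\{\|\xi\|>2\sqrt{N_\ell}\}$ of $\theta$, and the last event has probability at most $e^{-N_\ell/2}$. Hence
$$\E\|b_\ell-A_\ell f_\ell\|^2\lesssim \Big(\|f_\ell\|^2\wedge\frac{\ell^{2\nu}N_\ell}{n}\Big)+\frac{\ell^{2\nu}N_\ell}{n}e^{-N_\ell/4}.$$
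The last terms sum to $O(1/n)$ because $d>1$. For the first ones, split the sum at $\ell=n^{1/(2s+2\nu+d)}$.
\end{proof}

\begin{lemma}\label{lem:loop}
If a compact subset $S_1$ of the interior of $S$ encloses the origin, then Assumption \ref{ass:loop} holds.
\end{lemma}
\begin{proof}
We may take $S_1$ symmetric. Add to $S_1$ the bounded components of its complement, and let $\mathcal D$ be the component containing $0$ of the interior of the resulting set. It is bounded, symmetric and simply connected, and $\partial\mathcal D\subset S_1$. The Riemann map $\varphi_0$ from the unit disc onto $\mathcal D$ with $\varphi_0(0)=0$ and $\varphi_0'(0)>0$ has real coefficients. For $t<1$ close to $1$, the function $\varphi_0(t\,\cdot)$ maps the unit circle close to $\partial\mathcal D$, hence into the interior of $S$. So does a Taylor polynomial of high degree.
\end{proof}

For $z\in\C$, let $R(z)$ be the real $2\times2$ matrix of multiplication by $z$. It is normal, with eigenvalues $z$ and $\bar z$.

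\begin{lemma}\label{lem:hess}
Let $J=2r+3$, and let $e_0,\dots,e_J$ be the canonical basis of $\R^{J+1}$. There is $T=(T_{ij})_{0\le i,j\le J}\in\mathcal N(S)$, with $T_{ij}=0$ for $i>j+1$, such that $\theta=T^{-1}e_0$ satisfies
$$\sum_{j>r}\theta_j^2\ge\mathsf E_{r+1}^2\big/\max_S|z|^2.$$
\end{lemma}
\begin{proof}
Let $p^*$ attain $\mathsf E_{r+1}$. For each $z$, the quantity $|p(z)|^2$ is a smooth convex function of the $r+1$ free coefficients of $p$. By optimality, $0$ lies in the convex hull of its gradients at $p^*$, taken over the points $z\in S$ where $|p^*(z)|=\mathsf E_{r+1}$. By Carath\'eodory's theorem, $r+2$ such points $z_i$ suffice, with weights $\mu_i\ge0$ summing to one. Convexity then gives
$$\sum_i\mu_i|p(z_i)|^2\ge\sum_i\mu_i|p^*(z_i)|^2=\mathsf E_{r+1}^2$$
for all real $p$ with $\deg p\le r+1$ and $p(0)=1$. The left side equals $\|p(T)e\|^2$, where $T=\bigoplus_iR(z_i)$ and $e=\bigoplus_i(\sqrt{\mu_i},0)$. An orthogonal change of basis sends $e$ to $e_0$ and puts $T$ in Hessenberg form.

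We may assume $\mathsf E_{r+1}>0$. Since $T$ is invertible, the vectors $e_0,Te_0,\dots,T^re_0$ are then linearly independent, so they span the same space as $e_0,\dots,e_r$. The projection of $\theta$ onto this space is therefore $q(T)e_0$ with $\deg q\le r$. Finally
$$\|T\|\,\|\theta-q(T)e_0\|\ge\|e_0-Tq(T)e_0\|\ge\mathsf E_{r+1}.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
Fix $\ell$ and drop it from the notation. For a random vector $Z$, put $|Z|_2=\E[\|Z\|^2\mid y]^{1/2}$, and let $R_i=|b-Ax_i|_2$.

\medskip\noindent$\bullet$ \emph{The first round.} Suppose $\sigma\sqrt N\le\epsilon$. The entries of $\widehat A-A$ are then independent centred Gaussians with a common variance at most $2\sigma^2$. For large $m$ we have $k\ge Q$, so $A^{-1}b$ is feasible in Step 2. It follows that $\|b-Ax_0\|\le2k\|\widehat A-A\|\,\|b\|$. If instead $\sigma\sqrt N>\epsilon$, then $R_0=\|b\|$. Since $k\le1/\epsilon$, both cases give
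\begin{equation}\label{R0}
R_0\lesssim\big(1\wedge\sigma\sqrt N/\epsilon\big)\|b\|.
\end{equation}

\medskip\noindent$\bullet$ \emph{One cycle.} Suppose $\sigma\le\epsilon$. Put $w=b-Ax_i$ and $\Delta=\sum_{j=0}^k\|z_j-A^jw\|$. By \eqref{product},
$$|z_0-w|_2=\sigma|x_i|_2\le\sigma Q(\|b\|+R_i),\qquad |z_j-Az_{j-1}|_2=\sigma|z_{j-1}|_2.$$
Induction on $j$ gives $|\Delta|_2\le C^k\sigma(\|b\|+R_i)$.

Let $\mathcal P$ be the set of real polynomials of degree at most $k$, with $p(0)=1$ and coefficients bounded by $k^k$. For $p\in\mathcal P$ we have $\|\sum_jp_jz_j-p(A)w\|\le k^k\Delta$. Moreover, the new residual
$$b-Ax_{i+1}=w+\sum_{j\ge1}\widehat p_jAz_{j-1}$$
is within $\|A\|k^k\Delta$ of $\widehat p(A)w$. Put $\vartheta=\min_{p\in\mathcal P}\|p(A)\|\le1$. By the choice of $\widehat p$,
$$\|b-Ax_{i+1}\|\le\vartheta\|w\|+(2+\|A\|)k^k\Delta.$$
For every fixed $C$ we have $(Ck)^k\le\log m$ when $m$ is large. Therefore
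\begin{equation}\label{rec}
R_{i+1}\le\vartheta R_i+\sigma(\log m)(\|b\|+R_i).
\end{equation}

\medskip\noindent$\bullet$ \emph{All cycles.} We have $I\sigma\log m\le\sigma/\epsilon\le1$. Hence \eqref{rec} first gives $\|b\|+R_i\le e(\|b\|+R_0)\lesssim\|b\|$ for $i\le I$. It then gives $R_I\le\vartheta^IR_0+C(\sigma/\epsilon)\|b\|$. Together with \eqref{R0}, this yields
\begin{equation}\label{omega}
|b-A\widehat f_\ell|_2^2\lesssim\omega_\ell\|b\|^2,\qquad \omega_\ell=\Big(1\wedge\frac{\sigma^2}{\epsilon^2}\Big)+\vartheta^{2I}\Big(1\wedge\frac{N\sigma^2}{\epsilon^2}\Big).
\end{equation}
The bound also holds when $\sigma>\epsilon$, since then $\widehat f_\ell=0$.

We claim that, for large $m$ and uniformly over $A\in\mathcal C$,
\begin{equation}\label{theta}
\vartheta^{I}\le(\log m)(\bar\rho^{\,r}+m^{-1}).
\end{equation}
This is trivial if $\bar\rho=1$. Otherwise fix $\rho'\in(\rho,\bar\rho)$, an integer $k_0$, and a real polynomial $p_*$ of degree at most $k_0$ with $p_*(0)=1$ and $\max_S|p_*|\le\rho'^{\,k_0}$. The coefficients of $p_*^{\lfloor k/k_0\rfloor}$ are bounded by $C^k$, so this polynomial lies in $\mathcal P$ for large $m$. Thus $\vartheta\le Q\rho'^{\,k-k_0}\le\bar\rho^{\,k+1}$ and $\vartheta^I\le\bar\rho^{\,\bar r-k-1}$, which implies \eqref{theta}.

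\medskip\noindent$\bullet$ \emph{Completion.} We have
$$\|\widehat f_\ell-f_\ell\|\le Q\|b_\ell-A_\ell\widehat f_\ell\|+Q\|b_\ell-A_\ell f_\ell\|$$
and $\|b_\ell\|\lesssim\|f_\ell\|+\|b_\ell-A_\ell f_\ell\|$. Since $\omega_\ell\le2$, \eqref{omega} gives
$$\E\|\widehat f-f\|^2\lesssim\sum_\ell\E\|b_\ell-A_\ell f_\ell\|^2+\sum_\ell\omega_\ell\|f_\ell\|^2.$$
Lemma \ref{lem:thr} bounds the first sum. With $m'=m/(\log m)^{10}$, the definition of $\sigma_\ell$ and \eqref{theta} give
$$\omega_\ell\lesssim\Big(1\wedge\frac{\ell^{2\nu+d}}{m'}\Big)+(\log m)^2(\bar\rho^{\,2r}+m^{-2})\Big(1\wedge\frac{\ell^{2\nu+2d-1}}{m'}\Big).$$
The theorem follows from the inequality $1\wedge(\ell^a/m')\le\ell^{2s}\,m'^{\,-(1\wedge2s/a)}$, valid for all $a>0$. \qed

\subsection{Proof of Theorem \ref{th:block}}
\subsubsection*{Preliminaries: from noisy products to exact products}
\begin{lemma}\label{lem:sim}
Let $\lambda>0$ and $Y=\sqrt\lambda A+G$, where $G$ is an independent standard Gaussian matrix. Consider an adaptive design with $\cE\le\cE_0$ almost surely. Its responses can be generated, with their exact conditional law given $(A,x)$, from $Y$, independent Gaussian variables and at most $\cE_0/\lambda$ exact products $Az$. The vectors $z$ needed to answer $u_t$ depend only on $u_1,\dots,u_t$.
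\end{lemma}
\begin{proof}
Let $\Sigma_t=\sum_{i\le t}u_iu_i^T$ and $F_0=\{0\}$. We obtain the subspace $F_t$ from $F_{t-1}$ as follows. As long as some unit vector $z$ orthogonal to the current space has $z^T\Sigma_tz>\lambda$, we add it to the space and request $Az$. All the added vectors are orthonormal and $\Sigma_t$ increases with $t$, so there are at most $\cE_0/\lambda$ of them. The matrix $A$ is known on $F_t$, and the projector $P_t$ onto $F_t^\perp$ satisfies
\begin{equation}\label{psd}
P_t(\lambda \mathrm{Id}-\Sigma_t)P_t\succeq0.
\end{equation}

We maintain an $N\times N$ matrix $Z_t=AB_t+G_t$ with two properties. First, $B_t$ is a function of $u_1,\dots,u_t$ such that
\begin{equation}\label{inv}
P_tB_tB_t^TP_t=P_t(\lambda \mathrm{Id}-\Sigma_t)P_t.
\end{equation}
Second, $G_t$ is standard Gaussian given $(A,x)$, the seed of the design and the first $t$ responses. We start from $Z_0=Y$ and $B_0=\sqrt\lambda\,\mathrm{Id}$.

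Let $u_t$ be the next trial. Since $P_t=P_tP_{t-1}$, relations \eqref{psd} and \eqref{inv} give
$$P_tB_{t-1}B_{t-1}^TP_t\succeq P_tu_tu_t^TP_t.$$
Hence there is a vector $c$ with $\|c\|\le1$ and $P_tB_{t-1}c=P_tu_t$. Let $O$ be an orthogonal matrix of order $N+1$ whose last column is $(c,\sqrt{1-\|c\|^2})$. With a new standard Gaussian vector $\xi'$, define $Z_t$, $\eta_t$ and $B_t$ by
$$[Z_{t-1},\xi']\,O=[Z_t,\eta_t],\qquad [B_{t-1},0]\,O=[B_t,B_{t-1}c].$$
Then $\eta_t=AB_{t-1}c+\xi_t$, where $[G_t,\xi_t]=[G_{t-1},\xi']\,O$ is conditionally standard Gaussian. As $u_t-B_{t-1}c\in F_t$, we can return
$$\eta_t+A(u_t-B_{t-1}c)=Au_t+\xi_t.$$
The second property persists because $G_t$ is conditionally independent of $\xi_t$. The first persists because $B_tB_t^T=B_{t-1}B_{t-1}^T-(B_{t-1}c)(B_{t-1}c)^T$.
\end{proof}

\subsubsection*{Preliminaries: an inequality on the orthogonal group}
Let $V_1,\dots,V_J$ be independent Haar matrices in $O(D)$, and let $v\in\R^D$ be a fixed unit vector. For a skew-symmetric matrix $\Omega$, let $\partial_{j,\Omega}$ denote the derivative at $t=0$ along $V_j\mapsto V_je^{t\Omega}$. Let $A=A(V_1,\dots,V_J)$ be a smooth function with values in the $N\times N$ matrices, such that
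\begin{equation}\label{nuc}
\|\partial_{j,\Omega}A\|_*\le\Lambda\|\Omega\|_*\qquad\text{for all }j\text{ and }\Omega,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm.

A player sees $Y=\sqrt\lambda A+G$ and an independent seed. The player holds a subspace $U\subset\R^D$, initially $\{0\}$, on which all the $V_i$ are known, and makes two kinds of moves in an adaptive order.
\begin{itemize}
\item \emph{Open} an index $j$. The matrix $V_j$ is revealed.
\item \emph{Pull back} a unit vector $u\perp V_jU$ through an unopened index $j$. The vector $w=V_j^Tu$ and all the vectors $V_iw$ are revealed, and $w$ is added to $U$.
\end{itemize}
For any known $z\in\R^D$ and unopened $j$, at most one pull-back reveals $V_j^Tz$ and all the $V_iV_j^Tz$. It suffices to use the component of $z$ orthogonal to $V_jU$.

\begin{lemma}\label{lem:haar}
There is an absolute constant $c_0>0$ with the following property. Suppose that $D\ge4$, that
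$$J\Lambda\sqrt{\lambda N}\,\log D\le c_0D,$$
and that the player makes at most $c_0D$ pull-backs and never opens the index $j_0$. Then every output $\zeta$ with $\|\zeta\|\le1$ satisfies $\E\langle\zeta,V_{j_0}v\rangle\le1/4$.
\end{lemma}
\begin{proof}
We take $c_0\le1/2$.

\medskip\noindent$\bullet$ \emph{The posterior law.} Let $\cH$ be the information of the player at some stage. Suppose for a moment that $Y$ is pure noise. Given $\cH$, the unopened $V_j$ are then independent, and each is uniform among the orthogonal matrices with the known restriction to $U$. This follows by induction on the moves, since a pull-back conditions first on $V_j^Tu=w$ and then on the value of each other $V_i$ at the known vector $w$. By Bayes' formula, the true conditional law has density proportional to $e^{\Phi}$ with respect to this product law, where $\Phi=-\frac12\|Y-\sqrt\lambda A\|_{\rm HS}^2$.

We have $\partial_{j,\Omega}\Phi=\sqrt\lambda\operatorname{tr}(G^T\partial_{j,\Omega}A)=\operatorname{tr}(\Gamma_j^T\Omega)$ for a unique skew-symmetric matrix $\Gamma_j$. It is a function of $(V_1,\dots,V_J,G)$ and does not depend on the stage of the game. Taking $\Omega=(zz'^T-z'z^T)/2$ in \eqref{nuc}, with unit vectors $z,z'$, shows that $\|\Gamma_j\|\le\Lambda\sqrt\lambda\|G\|$. Hence
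$$\E\|\Gamma_j\|\le\bar\Gamma:=2\Lambda\sqrt{\lambda N}.$$

\medskip\noindent$\bullet$ \emph{Integration by parts.} Fix an unopened index $j$. Let $D'=\dim U^\perp\ge D/2$, let $(\varepsilon_p)$ be an orthonormal basis of $U^\perp$, and put
$$\Omega_{pq}=\varepsilon_p\varepsilon_q^T-\varepsilon_q\varepsilon_p^T,\qquad \mathcal L=\sum_{p<q}\partial_{j,\Omega_{pq}}^2.$$
The product law is invariant under the corresponding flows. So, for every smooth function $h$,
$$\E[\mathcal Lh\mid\cH]=-\E\Big[\sum_{p<q}\partial_{j,\Omega_{pq}}h\ \partial_{j,\Omega_{pq}}\Phi\ \Big|\ \cH\Big].$$
Suppose that $\partial_{j,\Omega_{pq}}h=z^T\Omega_{pq}z'$ for all $p<q$, where $z,z'\in U^\perp$ may depend on $V_j$. Since $\partial_{j,\Omega_{pq}}\Phi=2\varepsilon_p^T\Gamma_j\varepsilon_q$, the identity becomes
\begin{equation}\label{ibp}
\E[\mathcal Lh\mid\cH]=-2\,\E[z^T\Gamma_jz'\mid\cH].
\end{equation}

\medskip\noindent$\bullet$ \emph{The subspace $U$ stays almost orthogonal to $v$.} Consider the moment just before the $t$-th pull-back, which has index $j_t$ and result $w_t=V_{j_t}^Tu\in U^\perp$. Let $v_t$ be the projection of $v$ onto $U^\perp$ at that moment, and let $a_t=\langle v,w_t\rangle=\langle v_t,w_t\rangle$.

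The flow sends $w_t$ to $e^{-\tau\Omega}w_t$ at time $\tau$. On functions of $w_t$, the operator $\mathcal L$ is thus the Laplacian of the unit sphere of $U^\perp$. For $h=a_t^2$ we get $\mathcal Lh=2\|v_t\|^2-2D'a_t^2$, and \eqref{ibp} applies with $z=-2a_tv_t$ and $z'=w_t$. Therefore
$$D'\,\E[a_t^2\mid\cH]=\|v_t\|^2-2\,\E[a_t\,v_t^T\Gamma_{j_t}w_t\mid\cH].$$
Whether the $t$-th pull-back takes place is determined by $\cH$, so we may sum over $t$. Writing $P$ for the projector onto the final subspace $U$, we obtain
\begin{equation}\label{sum}
\frac D2\,\E\|Pv\|^2\le c_0D+2\sum_{j=1}^J\E\Big|\sum_{t:\,j_t=j}a_t\,v_t^T\Gamma_jw_t\Big|.
\end{equation}

Complete the $w_t$ to an orthonormal basis $w_1,\dots,w_D$, and put $a_i=\langle v,w_i\rangle$ for all $i$. Then $\sum_ia_i^2=1$ and $v_t=\sum_{i\ge t}a_iw_i$. As $\Gamma_j$ is skew-symmetric, the inner sum in \eqref{sum} equals
$$\sum_{t:\,j_t=j}\ \sum_{i>t}a_i\,(w_i^T\Gamma_jw_t)\,a_t.$$
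Its modulus is at most the norm of the strictly lower triangular part of the matrix $(w_i^T\Gamma_jw_t)_{i,t}$.

This norm is at most $\lceil\log_2D\rceil\|\Gamma_j\|$, whatever the basis (cf.\ \cite{KP}). Indeed, repeated halving writes a strictly lower triangular part as a sum of $\lceil\log_2D\rceil$ matrices, each made of submatrices with disjoint rows and disjoint columns. Hence
\begin{equation}\label{Pv}
\E\|Pv\|^2\le2c_0+4J\lceil\log_2D\rceil\,\bar\Gamma/D.
\end{equation}

\medskip\noindent$\bullet$ \emph{The rest of $v$.} At the end of the game, put $v'=v-Pv$ and $h=\langle\zeta,V_{j_0}v'\rangle$. Then $\mathcal Lh=-(D'-1)h$, and \eqref{ibp} applies with $z=(\mathrm{Id}-P)V_{j_0}^T\zeta$ and $z'=v'$. Since $D'-1\ge D/4$, we get $\E h\le8\bar\Gamma/D$. Thus
$$\E\langle\zeta,V_{j_0}v\rangle\le(\E\|Pv\|^2)^{1/2}+8\bar\Gamma/D.$$
By \eqref{Pv} and the hypothesis, this is at most an absolute constant times $\sqrt{c_0}$.
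\end{proof}

\subsubsection*{Completion of the proof}
In both parts, we construct $(A,x)$ from Haar matrices. We then find $\cE_0$ such that, for the relevant indices $j$,
\begin{equation}\label{quarter}
\E\langle\zeta,V_jv\rangle\le1/4\quad\text{whenever }\cE\le\cE_0\text{ and }\|\zeta\|\le1\text{ almost surely.}
\end{equation}
Let us see what this implies for a procedure with $\E\cE\le\cE_0/4$. Stop it, with output $0$, just before its energy would exceed $\cE_0$. This happens with probability at most $1/4$, so every output of the original procedure with $\|\zeta\|\le1$ has $\E\langle\zeta,V_jv\rangle\le1/2$. For $\zeta=\E[V_jv\mid\text{data}]$, this reads $\E\|\zeta\|^2\le1/2$. Consequently
\begin{equation}\label{half}
\E\big\|V_jv-\E[V_jv\mid\text{data}]\big\|^2\ge1/2.
\end{equation}

\medskip\noindent$\bullet$ \emph{Part (i).} Take $J$, $T$ and $\theta$ from Lemma \ref{lem:hess}. Let $D=\lfloor N/(J+1)\rfloor$, so that $D\ge4$ and $D\asymp N/r$ if $C$ is large. Put $V_0=\mathrm{Id}$, choose a real point $a\in S$, and define
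$$A=\big(T_{ij}V_iV_j^T\big)_{0\le i,j\le J}\oplus a\,\mathrm{Id},\qquad x=(\theta_jV_jv)_{0\le j\le J}\oplus0,$$
where the last summand fills the remaining dimensions. The first summand of $A$ is the conjugate of $T\otimes \mathrm{Id}$ by the orthogonal matrix $\bigoplus_jV_j$. Hence $A\in\mathcal N(S)$, and \eqref{nuc} holds with $\Lambda=2\max_S|z|$. Also $\|x\|\le\max_S|z|^{-1}$, and $Ax=(v,0,\dots,0)$ is deterministic.

The player simulates an $r$-round procedure by Lemma \ref{lem:sim}. At the start of round $t$, the opened indices are $1,\dots,t-1$. All the trials of the round are known at this point, and hence so are all the vectors $z$ for which $Az$ will be requested. Write $z_0,\dots,z_J\in\R^D$ for the components of such a vector. By the Hessenberg form of $T$, computing $Az$ requires only the vectors $V_iV_j^Tz_j$ with $i\le j+1$.

The player first obtains those with $j\ge t$ by pull-backs, for all the requests of the round. The player then opens the index $t$, which gives those with $j\le t-1$. After $r$ rounds, the indices $j>r$ are still unopened, and at most $J\cE_0/\lambda$ pull-backs have been made.

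Choose
$$\lambda=\frac{c_1N}{r^4\log^2N},\qquad \cE_0=\frac{c_0D\lambda}{J}\asymp\frac{N^2}{r^6\log^2N},$$
with $c_1$ small. Lemma \ref{lem:haar} then gives \eqref{quarter} for every $j>r$. By \eqref{half}, $\E\|\widehat x-x\|^2\ge\frac12\sum_{j>r}\theta_j^2$, and Lemma \ref{lem:hess} concludes.

\medskip\noindent$\bullet$ \emph{Part (ii).} Let $\varphi(z)=\sum_{i=1}^q\varphi_iz^i$ be as in Assumption \ref{ass:loop}. Take $J=1$, $D=N$ and
$$A=\varphi(V_1^T),\qquad x=V_1v.$$
Then $A\in\mathcal N(S)$, and \eqref{nuc} holds with $\Lambda=\sum_ii|\varphi_i|$. The player computes $Ax=\sum_i\varphi_i(V_1^T)^{i-1}v$ with fewer than $q$ pull-backs, and any product $Az$ with at most $q$. No index is ever opened, so the number of rounds plays no role.

By Lemma \ref{lem:sim}, the simulation needs at most $q(1+\cE_0/\lambda)$ pull-backs. Take $\lambda=c_1N/\log^2N$ with $c_1$ small, and $\cE_0=c_0N\lambda/(2q)$. For large $N$, Lemma \ref{lem:haar} gives \eqref{quarter}, and \eqref{half} is the claim. \qed

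\subsection{Proof of Theorem \ref{th:lower}}\label{sec:prooflower}
We prove the three bounds separately. The first is the classical lower bound for a known operator \cite{Cav}, in which case calibration carries no information. For the other two, we take $f_\ell=0$ and fix $A_\ell\in\mathcal C$ arbitrarily outside a band $L<\ell\le2L$.

\medskip\noindent$\bullet$ \emph{The term $m^{-\beta_1}$.} We use Assouad's lemma \cite{Tsy} and average over coordinates to handle the adaptive design, in the spirit of \cite{ACD}.

Take $a\in S\cap\R$ and $z\in S\setminus\{a\}$. The $3\times3$ matrix $T_0=a\oplus R(z)$ is not scalar, so $T_0^{-1}$ fails to commute with some skew-symmetric $\Omega$. Put $T_1=e^{\eta\Omega}T_0e^{-\eta\Omega}\in\mathcal N(S)$. There are $\eta_0>0$ and a unit vector $w$ such that, for $0<\eta\le\eta_0$,
$$\|T_1-T_0\|\lesssim\eta,\qquad \|T_1^{-1}w-T_0^{-1}w\|\gtrsim\eta.$$
(If $S$ contains a real interval, two scalar matrices have the same properties.)

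For large $L$, cut the blocks of the band into $B\asymp L^d$ cells of dimension three. On the leftover coordinates, let $A_\ell$ act as $a\,\mathrm{Id}$ and let $f$ vanish. For $\omega\in\{0,1\}^B$, let $A_\ell$ act on cell $i$ as $T_{\omega_i}$, and let $f$ equal $cL^{-s}B^{-1/2}T_{\omega_i}^{-1}w$ there. Then $f\in\mathcal W^s(M)$ for small $c$, and $Kf$ does not depend on $\omega$.

Let $\omega^i$ be $\omega$ with coordinate $i$ flipped, and let $\Pi_i$ be the projector onto cell $i$. The chain rule for the Kullback--Leibler divergence gives, for every $\omega$,
$$\frac1B\sum_i{\rm KL}(\PP_\omega,\PP_{\omega^i})\lesssim\frac{\eta^2}{BL^{2\nu}}\,\E_\omega\sum_{t,i}\|\Pi_iu_t\|^2\lesssim\frac{\eta^2m}{L^{2\nu+d}}.$$
If the right side is small enough, Pinsker's and Jensen's inequalities bound the average total variation distance between neighbours by $1/2$. Assouad's lemma then gives $\mathcal R\gtrsim\eta^2L^{-2s}$.

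The choice $\eta=\eta_0$, $L=\lceil Cm^{1/(2\nu+d)}\rceil$ yields $m^{-2s/(2\nu+d)}$. A large constant $L$ and $\eta=cm^{-1/2}$ yield $m^{-1}$.

\medskip\noindent$\bullet$ \emph{The term $\rho^{2r}m^{-\beta_0}$.} We may assume that $\rho>0$. We may also assume that $\beta_0<1$, since otherwise the bound $m^{-1}$ suffices.

Suppose first that $r\le(\log m)^2$, and put
$$L=\big\lceil C_1(m\,r^6\log^2m)^{1/(2\nu+2d-1)}\big\rceil.$$
For large $m$ we have $N_\ell\ge Cr$ throughout the band. Draw the pairs $(A_\ell,x_\ell)$, $L<\ell\le2L$, independently from the priors of Theorem \ref{th:block}(i). Set $f_\ell=c'L^{-s-1/2}x_\ell$, with $c'$ so small that $f\in\mathcal W^s(M)$.

Fix an $(m,r)$-design. On block $\ell$, the trial $u_t$ returns $A_\ell(\ell^{-\nu}u_{t,\ell})$ plus standard Gaussian noise. The energies $\cE_\ell=\ell^{-2\nu}\sum_t\|u_{t,\ell}\|^2$ sum to at most $mL^{-2\nu}$ over the band. If $C_1$ is large, at least $L/2$ blocks therefore satisfy
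$$\E\cE_\ell\le2mL^{-2\nu-1}\le\frac{cN_\ell^2}{r^6\log^2N_\ell}.$$

For such a block, regard the noise in $y$, together with the parameters and noises of all other blocks, as an independent seed. The design and the estimator then form a randomised $r$-round procedure for the one-block problem. Hence
$$\E\|\widehat f_\ell-f_\ell\|^2\gtrsim L^{-2s-1}\mathsf E_{r+1}^2.$$
Summing over these blocks and using $\mathsf E_{r+1}\ge\rho^{r+1}$, we obtain
$$\mathcal R\gtrsim\rho^{2r}L^{-2s}\gtrsim\rho^{2r}(m\,r^6\log^2m)^{-\beta_0}\ge(\log m)^{-14}\rho^{2r}m^{-\beta_0}.$$

Now let $r>(\log m)^2$. If $\rho<1$, then $\rho^{2r}\le m^{-1}$ for large $m$, and the bound $m^{-1}$ suffices. If $\rho=1$, then $S$ encloses the origin. We repeat the argument with the priors of Theorem \ref{th:block}(ii) and
$$L=\big\lceil C_1(m\log^2m)^{1/(2\nu+2d-1)}\big\rceil.$$
This gives $\mathcal R\gtrsim(m\log^2m)^{-\beta_0}$ for any number of rounds, and completes the proof. \qed

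\end{document}
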